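\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\PP}{{\bf P}}
\newcommand{\EE}{{\bf E}}
\newcommand{\QQ}{{\bf Q}}
\newcommand{\FF}{{\cal F}}
\newcommand{\one}{{\bf 1}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\loss}{\mathop{\rm loss}\nolimits}

\begin{document}

\title{How many critical paths does a powerful\\ two-sample dominance test need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Each test in a dominance refinement of the Smirnov two-sample test is described by one critical lattice path. We determine how much power can be reached with $K$ critical paths. For large comparable sample sizes $m$ and $n$, contiguous Lehmann alternatives, and levels bounded away from 0 and 1, the least possible loss of power relative to the most powerful rank test has exact order $(\log K)^{-3}$, uniformly for $2\le K\le e^{c(m+n)}$. The lower bound also holds for two-sided boundaries of any shape. For a given alternative, one list of paths attains the upper bound at all these levels. In particular, the loss of every dominance refinement stays bounded away from zero in this setting.
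\end{abstract}

\section{Introduction}

Consider two independent samples $X_1,\ldots,X_m$ and $Y_1,\ldots,Y_n$ with continuous distribution functions $F$ and $G$, and put $N=m+n$. The order of the pooled observations is recorded by a lattice path. The upper-tailed Smirnov test accepts the hypothesis $F=G$ when this path stays weakly above, or {\em dominates}, a certain critical path.

Narayana refined the Smirnov test by inserting further critical paths between those of consecutive levels. Di Bucchianico and Loeb (1995) proved his conjecture that this is possible exactly when $\gcd(m,n)>1$, and counted the refinements. They give two reasons for working with dominance. The first is economy: a test is specified by a short list of paths. The second is power: most powerful rank (MPR) tests against the Lehmann alternatives $G=F^k$ respect dominance (Savage (1956)), and, with a reference to Narayana (1979, Chapter~3), dominance tests are said to approximate MPR tests well.

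In this paper we find out how far the two aims are compatible. Let $n/N$ tend to a limit in $(0,1)$, let $k=1+\theta/\sqrt N$ with $\theta>0$ fixed, and keep the level away from 0 and 1. We show that the best test with $K$ critical paths falls short of the MPR power by an amount of exact order
$$(\log K)^{-3}\qquad (2\le K\le e^{cN}).$$
Thus a small loss $\rho\ge N^{-3}$ requires $\exp(\Theta(\rho^{-1/3}))$ paths, however large the samples are. Dominance refinements, which use one path per level, lose a fixed amount of power whatever the value of $\gcd(m,n)$.

We know of no earlier bound, in either direction, on the power in terms of the number of critical paths. Janssen (2000) showed that a nonparametric test can have high power in only finitely many orthogonal directions, but this does not limit a test designed for one given alternative. The closest work in method concerns Boolean functions. O'Donnell and Wimmer (2007), adapting a random construction of Talagrand (1996), showed that $2^{\Theta(\sqrt N)}$ conjunctions are necessary and sufficient to approximate the majority of $N$ independent bits within a fixed error. De, Nadimpalli and Servedio (2023) prove Gaussian analogues. We take from these papers the plan of matching a random construction with a sensitivity bound like that of Boppana (1997). Our conjunctions, however, constrain the strongly dependent heights of a path. Their number does not grow with $N$, and the whole problem is its dependence on the error.

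\section{Dominance lists}

We first describe the tests that will be compared.

The {\bf Gnedenko path} $\omega$ runs from $(0,0)$ to $(m,n)$. Reading the pooled sample in increasing order, it goes east at each $X$ and north at each $Y$. Let $y_i=y_i(\omega)$ count the north steps among the first $i$ steps. When $F=G$ the path is uniformly distributed; $\PP$ and $\EE$ refer to this distribution. We say that $\omega$ {\bf dominates} $b$ if $y_i(\omega)\ge y_i(b)$ for all $i$. The paths form a distributive lattice under pointwise maximum and minimum of the $y_i$. The {\bf dominance region} $b^{\uparrow}$ consists of the paths that dominate $b$.

A {\bf dominance list} of length $K$ is any sequence of paths $b_1,\ldots,b_K$. It defines nested tests with acceptance regions
$$A_j=b_1^{\uparrow}\cup\cdots\cup b_j^{\uparrow}\qquad(0\le j\le K),$$
and $b_1,\ldots,b_j$ are the {\bf critical paths} of the $j$th test. The Smirnov test and its dominance refinements are lists in which each path dominates the next, so that $A_j=b_j^{\uparrow}$. Our lower bound applies to more general building blocks. A {\bf corridor} is a set $\{\omega: y_i(\omega)\in J_i\mbox{ for all }i\}$, where the $J_i$ are arbitrary sets of integers. Dominance regions are corridors, and so are the acceptance regions of all weighted two-sided Smirnov tests.

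Under $G=F^k$, the path $\omega$ has probability
\begin{equation}\label{savage}
\frac{m!\,n!\,k^n}{\prod_{i=1}^N\bigl(i+(k-1)y_i\bigr)}
\end{equation}
(Savage (1956)). Two examples with $m=n=k=2$ illustrate the definitions. We write paths as words.
\begin{itemize}
\item The Smirnov test is the list $YXYX$, $XYXY$, $XXYY$, with levels $2/3$, $1/6$ and $0$. Inserting either $XYYX$ or $YXXY$ in second place gives a refinement with the new level $1/2$. A test with one critical path and level at most $1/3$ rejects at most $XXYY$, so its power is at most $1/3$.
\item The paths $XYYX$ and $YXXY$ are incomparable, so no refinement contains both. Used together, they give the MPR test of level $1/3$, which has power $5/9$.
\end{itemize}

From now on, $N\to\infty$ along a sequence of sample sizes for which $q=n/N$ has a limit in $(0,1)$. We call a sequence of statistics
$$T(\omega)=\sum_{i=1}^{N-1}g_i(y_i)$$
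{\bf regular} if $\EE T=0$, if $T$ converges in law to a nondegenerate centered normal distribution, and if for some fixed $a>0$
\begin{equation}\label{reg}
\frac{a}{N^{3/2}}\ \le\ g_i(y)-g_i(y-1)\ \le\ \frac{1}{a\sqrt N\,\min(i,N-i)}\qquad(1\le y\le i<N).
\end{equation}
With $T$ we associate the alternative $\PP_T(\omega)=e^{-T(\omega)}\PP(\omega)/\EE e^{-T}$. Lemma~\ref{basic} will show that contiguous Lehmann alternatives have exactly this form.

Order the paths by decreasing $T$, breaking ties in a fixed way. For a level $\alpha$, let $A^*$ consist of the first $\lceil(1-\alpha)\binom Nn\rceil$ paths, and let $\tau$ be the least value of $T$ on $A^*$. Then
$$\{T>\tau\}\subseteq A^*\subseteq\{T\ge\tau\},$$
and $A^*$ is the acceptance region of the nonrandomized MPR test against $\PP_T$. If $A$ is the acceptance region of a test of level at most $\alpha$, then $\PP(A)\ge\PP(A^*)$. The {\bf loss} of power of this test is $\PP_T(A)-\PP_T(A^*)$, which we can write as
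\begin{equation}\label{loss}
\loss(A)=\frac{\EE\bigl[\,|e^{-T}-e^{-\tau}|\,\one_{A\sd A^*}\bigr]+e^{-\tau}\bigl(\PP(A)-\PP(A^*)\bigr)}{\EE e^{-T}}.
\end{equation}
Here $\sd$ denotes symmetric difference.

\section{Main Results}

The exponent 3 arises as follows. Redrawing a fraction $1/M$ of the path changes $T$ by about $M^{-3/2}$, and a test with $e^{cM}$ critical paths seldom notices such a change (Lemma~\ref{lower}). Conversely, $e^{CM}$ paths suffice to locate $T$ with this accuracy (Lemma~\ref{upper}). By (\ref{loss}), the loss is of the order of the square of the accuracy.

Fix $\varepsilon\in(0,1/2)$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $\varepsilon$ and on the sequences of sample sizes and statistics, but not on $N$, $M$, $K$ or $\alpha$. We always assume that $N$ is sufficiently large. Put $z_i=y_i-qi$, and write $\|\cdot\|$ for the sub-Gaussian norm. We use two standard facts.
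\begin{itemize}
\item[(A)] A uniform path with $\ell$ steps, $u$ of them north, satisfies $\|y_i-iu/\ell\|\le C\sqrt{\min(i,\ell-i)}$. This follows from the inequality of Hoeffding (1963) for sampling without replacement.
\item[(B)] The joint law of any $r\le 2N/3$ prescribed steps of $\omega$ is at most $C$ times the law of independent steps that go north with probability $q$. Indeed, for a pattern with $u$ north steps the ratio is $\Pr({\rm Bin}(N-r,q)=n-u)/\Pr({\rm Bin}(N,q)=n)$, which is bounded by Stirling's formula.
\end{itemize}

\begin{lem}\label{basic}
{\bf 1.} Let $k=1+\theta/\sqrt N$ with $\theta>0$ fixed, and let $T$ be $\sum_{i<N}\log(i+(k-1)y_i)$ minus its mean. Then $T$ is regular, and $\PP_T$ is the law of the path under $G=F^k$. The Wilcoxon statistic $N^{-3/2}\sum_i z_i$ is also regular.

{\bf 2.} Every regular statistic satisfies $\EE e^{4|T|}\le C$. In particular, $1\le\EE e^{-T}\le C$.
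\end{lem}

{\em Proof}: {\bf 1.} Formula (\ref{savage}) identifies $\PP_T$. On $[0,i]$ the derivative of $\log(i+(k-1)y)$ lies between $(k-1)/(ki)$ and $(k-1)/i$, which gives (\ref{reg}). Put $\gamma=(k-1)/(1+(k-1)q)\sim\theta/\sqrt N$. Up to an additive constant, $T$ equals
$$\sum_i\log(1+\gamma z_i/i)=\gamma\sum_i z_i/i+O\Bigl(\gamma^2\sum_i z_i^2/i^2\Bigr).$$
Since $\EE z_i^2\le i$, the remainder has mean absolute value $O(N^{-1}\log N)$. The sum $\sum_i z_i/i$ is the centered Savage statistic, which is asymptotically normal with variance $\sim q(1-q)N$ (H\'ajek and \v{S}id\'ak (1967, Chapter~V)). For the Wilcoxon statistic, (\ref{reg}) is clear and asymptotic normality is found in the same place.

{\bf 2.} Extend each $g_i$ linearly between integers. By (\ref{reg}) and (A),
$$\Bigl\|T-\sum_i g_i(qi)\Bigr\|\le CN^{-1/2}\sum_i\min(i,N-i)^{-1/2}\le C.$$
As $T$ is centered, it follows that $\|T\|\le C$. Jensen's inequality gives $\EE e^{-T}\ge1$.\hfill$\Box$\bigskip

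In the remaining lemmas, $T$ is any regular statistic. For a positive integer $M\le N/3$, put
$$\delta=M^{-3/2},\qquad \ell=\lfloor N/(3M)\rfloor,\qquad t_j=\lfloor N/3\rfloor+j\ell\quad(0\le j\le M).$$
The $j$th {\bf block} is the part of the path between times $t_{j-1}$ and $t_j$. Let $\FF$ be generated by the $y_i$ for which $i$ is not interior to a block. Given $\FF$, the blocks are independent uniform paths between known endpoints. Define
$$T_j=\sum_{t_{j-1}<i<t_j}g_i(y_i),\qquad V_j=\frac{T_j-\EE(T_j\mid\FF)}{\delta},$$
so that $T=\EE(T\mid\FF)+\delta\sum_jV_j$. A block is {\bf good} if its number of north steps lies between $q\ell/2$ and $(1+q)\ell/2$. This property is determined by $\FF$. Finally, let
$$d(\omega,\omega')=\sum_i\bigl|g_i(y_i(\omega))-g_i(y_i(\omega'))\bigr|.$$

\begin{lem}\label{blocks}
There are constants $c_1>0$ and $\eta\in(0,1)$ such that the following hold for $1\le M\le c_1N$.

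{\bf 1.} With probability at least $1-Ce^{-cM}$, at least $M/2$ blocks are good.

{\bf 2.} If block $j$ is good, then $\PP(V_j\ge\eta\mid\FF)\ge\eta$, $\PP(V_j\le-\eta\mid\FF)\ge\eta$, and
$$\bigl|\EE(e^{{\rm i}vV_j}\mid\FF)\bigr|\le1-\eta v^2\qquad(|v|\le\eta).$$

{\bf 3.} If $\omega$ and $\omega'$ are independent uniform paths, then $\EE e^{-d(\omega,\omega')/\delta}\le Ce^{-cM}$.
\end{lem}

{\em Proof}: {\bf 1.} If $c_1$ is small, then $\ell$ is large. With independent steps, the blocks would then be good independently, each with probability at least $3/4$. Apply Hoeffding's inequality and (B).

{\bf 2.} We work conditionally on $\FF$. Inside the blocks, the increments in (\ref{reg}) are at most $CN^{-3/2}$. As in Lemma~\ref{basic}, (A) yields $\|V_j\|\le C(\ell/N)^{3/2}/\delta\le C$.

Let the block have $u$ north steps, and let $W$ be the sum of its interior $y_i$. Up to sign and translation, $W$ is a rank sum, so its variance is $u(\ell-u)(\ell+1)/12\ge c\ell^3$. Both $W$ and $T_j-aN^{-3/2}W$ are nondecreasing on the lattice of possible blocks. Two nondecreasing functions on a finite distributive lattice have nonnegative covariance under the uniform distribution (Fortuin, Kasteleyn and Ginibre (1971)). Hence the variance of $T_j$ is at least $a^2N^{-3}c\ell^3\ge c\delta^2$.

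Thus $V_j$ has mean zero, variance at least $c$, and fourth moment at most $C$. By H\"older's inequality, its positive and negative parts both have mean at least $c$. The two tail bounds follow from the Paley--Zygmund inequality, and the last bound from Taylor's formula.

{\bf 3.} We have $d(\omega,\omega')\ge\sum_j|T_j(\omega)-T_j(\omega')|$. Given $\omega'$ and $\FF$, the terms are independent. By part~2, the term of a good block is at least $\eta\delta$ with probability at least $\eta$. Hence the expectation is at most $Ce^{-cM}+(1-\eta+\eta e^{-\eta})^{M/2}$.\hfill$\Box$

\begin{lem}\label{local}
There are densities $f_N$, converging uniformly to the limiting normal density of $T$, such that uniformly over all intervals $I$,
$$\PP(T\in I)=\int_If_N+O(N^{-3/2}).$$
\end{lem}

{\em Proof}: Put $\Lambda=\eta(c_1N/2)^{3/2}$. For $\eta\le|\xi|\le\Lambda$, take $M=\lceil(|\xi|/\eta)^{2/3}\rceil$. Then $M\le c_1N$ and $\eta/3\le|\xi|\delta\le\eta$. Conditioning on $\FF$ and using Lemma~\ref{blocks}, we find
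$$|\EE e^{{\rm i}\xi T}|\le Ce^{-cM}+(1-\eta^3/9)^{M/2}\le C\exp(-c|\xi|^{2/3}).$$
The final bound is trivial for $|\xi|<\eta$.

Let $\zeta$ be independent of $T$, with density proportional to $(\sin(x/4)/x)^4$. Its characteristic function vanishes outside $[-1,1]$, and $\EE|\zeta|<\infty$. Let $f_N$ be the density of $T+\zeta/\Lambda$. Fourier inversion and dominated convergence show that $f_N$ converges uniformly to the normal density. In particular, $f_N\le C$. Restricting to the event $|\zeta|\le1$, we deduce that $\PP(T\in I)\le C(|I|+1/\Lambda)$ for all $I$.

The events $T\in I$ and $T+\zeta/\Lambda\in I$ can differ only when $T$ is within $|\zeta|/\Lambda$ of an endpoint of $I$. By the bound just obtained, this has probability at most $C(\EE|\zeta|+1)/\Lambda$.\hfill$\Box$\bigskip

By asymptotic normality, we may fix $B$ such that $|\tau|\le B-1$ for all $\alpha\in[\varepsilon,1-\varepsilon]$. By Lemma~\ref{local}, we may then fix a small $c_0\le c_1$ such that, whenever $M\le c_0N$ and $|I|\ge\eta\delta/2$,
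\begin{equation}\label{dens}
\PP(T\in I)\le C|I|,\qquad\mbox{and}\qquad \PP(T\in I)\ge c|I|\quad\mbox{if }I\subseteq[-B,B].
\end{equation}
We also arrange that $c_0N\le\min(m,n)$. The next lemma contains the lower bound.

\begin{lem}\label{lower}
Let $A$ be a union of at most $K$ corridors, where $2\le K\le e^{cN}$, and let $|\tau|\le B-1$. There is an $h$ with $c(\log K)^{-3/2}\le h\le1$ such that
$$\PP(\omega\notin A,\ T>\tau+h)+\PP(\omega\in A,\ T<\tau-h)\ge ch.$$
\end{lem}

{\em Proof}: Take $M=\lceil C_1\log K\rceil$, where $C_1\ge16/\eta^2$ is a large constant. The restriction on $K$ ensures that $M\le c_0N$. Put $h=\eta\delta/2$ and ${\cal W}=\{\tau+h<T<\tau+2h\}$. By (\ref{dens}), $\PP({\cal W})\ge ch$. We may assume that $\PP({\cal W}\cap A)\ge\PP({\cal W})/2$, since otherwise the first term is large enough.

For each of the given corridors $O$, let $p_j(O)$ be the conditional probability, given $\FF$, that the path violates a constraint of $O$ in the interior of block $j$. Call $O$ {\bf loose} if $\sum_jp_j(O)\le\eta^2M/8$. This depends only on $\FF$. Since
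$$\PP(O\mid\FF)\le\prod_j(1-p_j(O)),$$
the probability that $\omega$ lies in one of the corridors that is not loose is at most $Ke^{-\eta^2M/8}\le e^{-\eta^2M/16}$.

Call block $j$ {\bf high} if it is good and $V_j\ge\eta$. By Lemma~\ref{blocks} and Hoeffding's inequality, at least $\eta M/4$ blocks are high, except with probability $Ce^{-cM}$. Let ${\cal W}'$ be the set of paths in ${\cal W}$ that lie in a loose corridor and have at least $\eta M/4$ high blocks. Since $\PP({\cal W})\ge cM^{-3/2}$, a sufficiently large $C_1$ gives
$$\PP({\cal W}')\ge\PP({\cal W})/2-Ce^{-cM}\ge\PP({\cal W})/4.$$

Now choose $j$ uniformly from $\{1,\ldots,M\}$, and redraw block $j$ uniformly between its endpoints. The resulting path $\omega'$ is again uniformly distributed. Fix $\omega\in{\cal W}'$ and a loose corridor $O$ containing it. The probability that $\omega'\notin O$ is $M^{-1}\sum_jp_j(O)\le\eta^2/8$. On the other hand, with probability at least $\eta^2/4$ the chosen block is high in $\omega$ and has $V_j(\omega')\le-\eta$. In that case
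$$T(\omega')\le T(\omega)-2\eta\delta=T(\omega)-4h<\tau-h.$$
Therefore $\PP(\omega'\in A,\ T(\omega')<\tau-h)\ge(\eta^2/8)\,\PP({\cal W}')\ge ch$.\hfill$\Box$\bigskip

The construction has two stages. In the first, we approximate most paths from above, with an error of order $M\delta$ in $T$.

\begin{lem}\label{cover}
For $1\le M\le c_0N$ there is a set ${\cal C}$ of at most $e^{CM}$ paths with the following property. With probability at least $1-Ce^{-M}$, some $b\in{\cal C}$ dominates $\omega$ and satisfies $T(b)\le T(\omega)+C_2M\delta$. Here $C_2$ is a constant.
\end{lem}

{\em Proof}: We attach a code to the first half of the path. Put $s_j=(N/2)(j/M)^3$. For $1\le j\le M$, let $I_j$ be the set of integers in $(s_{j-1},s_j]$ and let $\ell_j=|I_j|$. Indices with $\ell_j=0$ are ignored. Let $R_j$ be the least positive integer such that, for all $i\in I_j$,
$$|z_i|\le R_1(i\ell_1)^{1/4}\quad(j=1),\qquad |z_i-z_{\lfloor s_{j-1}\rfloor}|\le R_j\sqrt{\ell_j}\quad(j\ge2).$$
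The code consists of the $R_j$ and the integers $u_j=\lfloor z_{\lfloor s_j\rfloor}/\sqrt{\ell_j}\rfloor$.

With independent steps, the $R_j$ would be independent. Hoeffding's maximal inequality would bound the probability of $R_j>r$ by $2e^{-2r^2}$ for $j\ge2$ and integers $r\ge1$. For $j=1$, splitting $I_1$ into the ranges $\ell_12^{-v-1}<i\le\ell_12^{-v}$ gives the bound $\sum_{v\ge0}2\exp(-2^{(v+1)/2}r^2)$. In both cases $e^{R_j}$ has bounded mean. By Markov's inequality and (B), there is thus a constant $C'$ such that $\sum_jR_j\le C'M$, except with probability $Ce^{-M}$. Call such codes {\bf short}.

We count the short codes. The differences $s_j-s_{j-1}$ increase, so $\ell_{j'}\le\ell_j+1\le2\ell_j$ for $j'<j$. Hence the earlier entries of the code confine $z_{\lfloor s_{j-1}\rfloor}$ to an interval of length $\sqrt{2\ell_j}$. Given these entries and $R_j$, there are at most $2R_j+\sqrt2+2\le6R_j$ values of $u_j$. The number of short codes is therefore at most
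$$e^{C'M}\Bigl(\sum_{r\ge1}6re^{-r}\Bigr)^M\le e^{CM}.$$

Next, let $\Delta_i$ be the largest difference between the values of $y_i$ on two paths with a given code. On $I_1$ we have $\Delta_i\le2R_1(i\ell_1)^{1/4}$, whence
$$\sum_{i\in I_1}\frac{\Delta_i}{i\sqrt N}\le CR_1\sqrt{\ell_1/N}\le CR_1\delta.$$
Let $j\ge2$ and $i\in I_j$. If $\ell_j=1$, then $u_j$ determines $y_i$, and $\Delta_i=0$. Otherwise $\ell_j\le2(s_j-s_{j-1})\le3Nj^2/M^3$. Moreover, $i>s_{j-1}\ge Nj^3/(16M^3)$ and $\Delta_i\le(4R_j+1)\sqrt{\ell_j}$. Hence
$$\sum_{i\in I_j}\frac{\Delta_i}{i\sqrt N}\le CR_j\,\frac{\ell_j^{3/2}M^3}{N^{3/2}j^3}\le CR_j\delta.$$
For a short code, these sums add up to at most $CM\delta$.

Encode the second half in the same way, reading the steps backwards. For each pair of short codes that occurs, put into ${\cal C}$ the pointwise maximum of all paths with that pair. The claim now follows from the upper bound in (\ref{reg}).\hfill$\Box$\bigskip

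The second stage reduces the error from $M\delta$ to $\delta$, still with $e^{CM}$ paths. It uses the fact that a minimum of independent exponential variables is exponential, a device often called the Gumbel-max trick (see Maddison, Tarlow and Minka (2014), and Li and El Gamal (2018) for its use in data compression). We measure errors at a threshold $s$ with the weight
$$\phi_s=e^{|T|}\bigl(1+|T-s|/\delta\bigr).$$
By Lemma~\ref{basic}, $\EE\phi_s^2\le C\delta^{-2}$ for $|s|\le B$.

\begin{lem}\label{upper}
There are constants $M_0$, $C_3$ and $C_4$ such that for $M_0\le M\le c_0N$, some dominance list of length at most $e^{C_4M}$ has the following properties.

{\bf 1.} For every integer multiple $s$ of $\delta$ in $[-B,B]$, one of its acceptance regions $A(s)$ satisfies
$$\EE\bigl[\phi_s\one_{A(s)\sd\{T\ge s\}}\bigr]\le C_3\delta.$$

{\bf 2.} Consecutive acceptance regions differ in probability by at most $Ce^{-cM}$.
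\end{lem}

{\em Proof}: {\bf 1.} A {\bf cell} is a pair $x=(i,y)$ with $1\le y\le i<N$. Its weight is $w(x)=g_i(y)-g_i(y-1)>0$. Let $[\omega]$ be the set of cells $(i,y)$ with $y\le y_i(\omega)$. Then $T(\omega)=g+\sum_{x\in[\omega]}w(x)$, where $g=\sum_ig_i(0)$. Likewise, $d(\omega,\omega')$ is the total weight of $[\omega]\sd[\omega']$.

Let $S$ range over the sets of cells, including the empty set, that are contained in at least one $[\omega]$. Let $b_S$ be the pointwise minimum of these paths $\omega$. Then $S\subseteq[\omega]$ if and only if $\omega$ dominates $b_S$. Define
$$\nu(S)=e^{g/\delta}\prod_{x\in S}\bigl(e^{w(x)/\delta}-1\bigr).$$
Expanding a product, we obtain
\begin{equation}\label{key}
\sum_{S\subseteq[\omega]}\nu(S)=e^{T(\omega)/\delta}.
\end{equation}
Take independent standard exponential variables $\xi_S$, and write $\QQ$ for their joint law. Give $S$ the {\bf score} $\sigma(S)=\delta\log(\nu(S)/\xi_S)$, so that $\QQ(\sigma(S)<s)=\exp(-\nu(S)e^{-s/\delta})$. Let $\widetilde T(\omega)$ be the largest score of a subset of $[\omega]$. By (\ref{key}),
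\begin{equation}\label{gumbel}
\QQ\bigl(\widetilde T(\omega)<s\bigr)=e^{-Z},\qquad\mbox{where }Z=e^{(T(\omega)-s)/\delta}.
\end{equation}
We first show that $\widetilde T$ is an accurate substitute for $T$, and then that most sets $S$ can be discarded.

\smallskip
{\em Mean error.} Fix $s\in[-B,B]$, and put
$$D_s=\{\widetilde T\ge s\}\sd\{T\ge s\},\qquad \Phi_s=\EE[\phi_s\one_{D_s}].$$
Thus $\Phi_s$ is a function of the scores. Write $v=|T-s|/\delta$. Since $1-e^{-Z}\le Z$ and $e^{-Z}\le1/Z$, formula (\ref{gumbel}) gives $\QQ(\omega\in D_s)\le e^{-v}$. Also $e^{|T|}\le e^{B+v/2}$ when $M\ge2$. Summing (\ref{dens}) over intervals of length $\delta$, we see that the $\QQ$-mean of $\Phi_s$ is at most
$$e^B\,\EE\bigl[(1+v)e^{-v/2}\bigr]\le C\delta.$$

\smallskip
{\em Concentration.} Take two paths $\omega$ and $\omega'$, with values $Z$ and $Z'$ in (\ref{gumbel}). The sum of $\nu(S)e^{-s/\delta}$ over $S\subseteq[\omega]\cap[\omega']$ is
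$$Z''=\sqrt{ZZ'}\,e^{-d(\omega,\omega')/(2\delta)}\le(Z+Z')/2.$$
The events $\widetilde T(\omega)<s$ and $\widetilde T(\omega')<s$ occur together with probability $e^{-Z-Z'+Z''}$. Their covariance is therefore nonnegative and equal to
$$e^{-Z-Z'}(e^{Z''}-1)\le Z''e^{-(Z+Z')/2}\le e^{-d(\omega,\omega')/(2\delta)}.$$
Up to sign, this is also the covariance of the events $\omega\in D_s$ and $\omega'\in D_s$. By the Cauchy--Schwarz inequality and part~3 of Lemma~\ref{blocks}, the $\QQ$-variance of $\Phi_s$ is at most
$$\EE\phi_s^2\,\bigl(\EE e^{-d(\omega,\omega')/\delta}\bigr)^{1/2}\le C\delta^{-2}e^{-cM}.$$
There are at most $C/\delta$ multiples $s$ of $\delta$ in $[-B,B]$. If $M_0$ is large, Chebyshev's inequality shows that with $\QQ$-probability at least $3/4$ we have $\Phi_s\le C\delta$ for all of them.

\smallskip
{\em Discarding sets.} Let ${\cal C}$ be as in Lemma~\ref{cover}. Keep $S$ if there is a $b\in{\cal C}$ such that
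$$S\subseteq[b]\qquad\mbox{and}\qquad\sigma(S)\ge T(b)-(C_2+1)M\delta.$$
By (\ref{key}), the expected number of sets kept is at most
$$\sum_{b\in{\cal C}}\ \sum_{S\subseteq[b]}\nu(S)\,e^{-T(b)/\delta+(C_2+1)M}=|{\cal C}|\,e^{(C_2+1)M}\le e^{CM}.$$
Let ${\cal E}$ be the set of paths $\omega$ for which no kept subset of $[\omega]$ has score $\widetilde T(\omega)$. If $\omega$ has the property in Lemma~\ref{cover} and $\widetilde T(\omega)\ge T(\omega)-M\delta$, then $\omega\notin{\cal E}$. By (\ref{gumbel}), the $\QQ$-mean of $\PP({\cal E})$ is thus at most $Ce^{-M}+\exp(-e^M)$.

Each of the last two quantities exceeds four times its mean with probability at most $1/4$. We can therefore fix the scores so that at most $e^{CM}$ sets are kept, $\PP({\cal E})\le Ce^{-M}$, and $\Phi_s\le C\delta$ for all the thresholds $s$ above.

List the paths $b_S$ of the kept sets by decreasing score. Let $A(s)$ be the acceptance region of the initial segment with scores at least $s$. It agrees with $\{\widetilde T\ge s\}$ outside ${\cal E}$. Hence
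$$\EE\bigl[\phi_s\one_{A(s)\sd\{T\ge s\}}\bigr]\le\Phi_s+\bigl(\EE\phi_s^2\;\PP({\cal E})\bigr)^{1/2}\le C\delta+C\delta^{-1}e^{-M/2}\le C_3\delta.$$

{\bf 2.} We subdivide the list. Since $M\le\min(m,n)$, each of the $2^M$ words $u$ of $M$ steps is the beginning of a path. Let $e_u$ be the least such path, and order the words by nonincreasing $\sum_{i\le M}y_i(e_u)$. Replace each entry $b$ of the list by the $2^M$ paths $\max(b,e_u)$, in this order. The union of their dominance regions is $b^{\uparrow}$, so all previous acceptance regions are retained.

Suppose that $\omega$ dominates $\max(b,e_u)$ and begins with $u'\ne u$. Then $u'$ precedes $u$, and $\omega$ dominates $\max(b,e_{u'})$. Thus the entry $\max(b,e_u)$ adds only paths that begin with $u$. By (B), these have probability at most $C\max(q,1-q)^M$.\hfill$\Box$\bigskip

We can now determine the best power attainable with a given number of critical paths.

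\begin{thm}
Let $n/N$ tend to a limit in $(0,1)$, and fix $\varepsilon\in(0,1/2)$. Let the alternative be $G=F^{1+\theta/\sqrt N}$ with $\theta>0$ fixed or, more generally, $\PP_T$ for a regular statistic $T$. There are constants $c,C>0$ such that the following hold for all sufficiently large $N$.
\begin{enumerate}
\item[\bf 1.] Let $2\le K\le e^{cN}$ and $\alpha\in[\varepsilon,1-\varepsilon]$. If a test has level at most $\alpha$ and its acceptance region $A$ is a union of at most $K$ corridors, then
$$\loss(A)\ge\frac{c}{(\log K)^3}\qquad\mbox{and}\qquad\PP(A\sd A^*)\ge\frac{c}{(\log K)^{3/2}}.$$
\item[\bf 2.] For every $K\ge2$ there is a dominance list of length at most $K$ that contains, for every $\alpha\in[\varepsilon,1-\varepsilon]$, a test of level at most $\alpha$ whose acceptance region $A$ satisfies
$$\loss(A)\le\frac{C}{(\log K)^3}\qquad\mbox{and}\qquad\PP(A\sd A^*)\le\frac{C}{(\log K)^{3/2}}.$$
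\item[\bf 3.] For $\alpha\in[\varepsilon,1-\varepsilon]$, every test of level at most $\alpha$ with one critical path has loss at least $c$. This applies to all dominance refinements of the Smirnov test.
\item[\bf 4.] For $\alpha\in[\varepsilon,1-\varepsilon]$ and $N^{-3}\le\rho<c$, the least number of critical paths of a test with level at most $\alpha$ and loss at most $\rho$ lies between $\exp(c\rho^{-1/3})$ and $\exp(C\rho^{-1/3})$.
\end{enumerate}
\end{thm}

{\em Proof}: By Lemma~\ref{basic}, it is enough to treat $\PP_T$.

{\bf 1.} The two events in Lemma~\ref{lower} are disjoint subsets of $A\sd A^*$, and on both of them $|e^{-T}-e^{-\tau}|\ge e^{-B}h$. Hence $\PP(A\sd A^*)\ge ch$, and (\ref{loss}) gives $\loss(A)\ge ch^2$.

{\bf 2.} If $K\ge2^N$, list all paths in the order that defines $A^*$. Since $T$ is strictly increasing with respect to dominance, every $A^*$ is an acceptance region of this list. If $K$ is bounded by a constant, the list consisting of the least path suffices, provided that $C$ is large. In the remaining case, put
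$$M=\min\bigl(\lfloor(\log K)/C_4\rfloor,\ \lfloor c_0N\rfloor\bigr).$$
Then $M\ge c\log K$, and we may assume that $M$ exceeds any given constant. Take the list of Lemma~\ref{upper}.

Given $\alpha$, choose multiples $s_-<\tau<s_+$ of $\delta$ whose distances from $\tau$ lie between $L\delta$ and $(L+1)\delta$. Here $L$ is a large constant, and $M$ is so large that $(L+1)\delta\le1$. Since $\phi_s\ge1$, Lemma~\ref{upper} and (\ref{dens}) yield
\begin{align*}
\PP(A(s_+))&\le\PP(T\ge s_+)+C_3\delta\le\PP(A^*)-cL\delta+C_3\delta<\PP(A^*),\\
\PP(A(s_-))&\ge\PP(T\ge s_-)-C_3\delta\ge\PP(A^*)+cL\delta-C_3\delta>\PP(A^*).
\end{align*}
Let $A$ be the first acceptance region of the list with $\PP(A)\ge\PP(A^*)$. Its test has level at most $\alpha$, and $\PP(A)-\PP(A^*)\le Ce^{-cM}$. Moreover, $A(s_+)\subseteq A\subseteq A(s_-)$. It follows that
$$A\sd A^*\ \subseteq\ \bigl(A(s_-)\setminus\{T\ge s_-\}\bigr)\ \cup\ \bigl(\{T\ge s_+\}\setminus A(s_+)\bigr)\ \cup\ \{s_-\le T<s_+\}.$$
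On the first two sets we use $\phi_\tau\le(L+2)\phi_{s_\pm}$ and Lemma~\ref{upper}. On the third, $\phi_\tau$ is bounded and we use (\ref{dens}). This gives
$$\EE[\phi_\tau\one_{A\sd A^*}]\le C\delta.$$
In particular, $\PP(A\sd A^*)\le C\delta$. By the mean value theorem, $|e^{-T}-e^{-\tau}|\le e^B\delta\,\phi_\tau$. Therefore (\ref{loss}) gives
$$\loss(A)\le C\delta^2+Ce^{-cM}\le CM^{-3}\le C(\log K)^{-3}.$$

{\bf 3.} Apply part~1 with $K=2$.

{\bf 4.} The upper bound follows from part~2. Conversely, suppose that $K$ paths achieve loss at most $\rho$. By part~3, $K\ge2$. If $K$ is in the range of part~1, then $\log K\ge c\rho^{-1/3}$. Otherwise $\log K>cN\ge c\rho^{-1/3}$.\hfill$\Box$\bigskip

The bounds on $\PP(A\sd A^*)$ involve only the null distribution. Taking for $T$ the Wilcoxon statistic, we see that, under the assumptions of the theorem, the best imitation of the Wilcoxon test by $K$ critical paths disagrees with it with null probability of exact order $(\log K)^{-3/2}$, for $2\le K\le e^{cN}$.

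\medskip
{\bf Remark.} The list in part~2 depends on the alternative, and our proof of its existence is probabilistic. We have not computed the constants. The theorem makes no assertion about levels tending to zero, about fixed $k$, or about sample sizes whose ratio tends to zero or infinity.

\section*{References}
\begin{list}{}{\leftmargin 2em\itemindent -2em\itemsep 0pt}
\item Boppana, R.\ B. (1997). The average sensitivity of bounded-depth circuits. {\em Inform.\ Process.\ Lett.} {\bf 63}, 257--261.
\item De, A., Nadimpalli, S. and Servedio, R.\ A. (2023). Gaussian approximation of convex sets by intersections of halfspaces. arXiv:2311.08575.
\item Di Bucchianico, A. and Loeb, D.\ E. (1995). Dominance refinements of the Smirnov two-sample test. arXiv preprint, February 1995.
\item Fortuin, C.\ M., Kasteleyn, P.\ W. and Ginibre, J. (1971). Correlation inequalities on some partially ordered sets. {\em Comm.\ Math.\ Phys.} {\bf 22}, 89--103.
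\item H\'ajek, J. and \v{S}id\'ak, Z. (1967). {\em Theory of Rank Tests}. Academic Press.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\em J.\ Amer.\ Statist.\ Assoc.} {\bf 58}, 13--30.
\item Janssen, A. (2000). Global power functions of goodness of fit tests. {\em Ann.\ Statist.} {\bf 28}, 239--253.
\item Li, C.\ T. and El Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. {\em IEEE Trans.\ Inform.\ Theory} {\bf 64}, 6967--6978.
\item Maddison, C.\ J., Tarlow, D. and Minka, T. (2014). A* sampling. {\em Advances in Neural Information Processing Systems} {\bf 27}.
\item Narayana, T.\ V. (1979). {\em Lattice Path Combinatorics with Statistical Applications}. University of Toronto Press.
\item O'Donnell, R. and Wimmer, K. (2007). Approximation by DNF: examples and counterexamples. In {\em Automata, Languages and Programming}, Springer, 195--206.
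\item Savage, I.\ R. (1956). Contributions to the theory of rank order statistics: the two-sample case. {\em Ann.\ Math.\ Statist.} {\bf 27}, 590--615.
\item Talagrand, M. (1996). How much are increasing sets positively correlated? {\em Combinatorica} {\bf 16}, 243--258.
\end{list}

\end{document}
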